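# A Short Entrywise Proof of the Trans-Glasso Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-Glasso, due to Zhao, Ma and Kolar (2024), estimates a target precision matrix with the help of related source studies. Its main theorem bounds the Frobenius error of a multi-task graphical lasso. We give a short proof of this theorem from first-order optimality, Bernstein's inequality, and one scalar inequality applied to each matrix entry. The proof allows arbitrarily unequal sample sizes and lowers the constant from $18$ to $1/4$. It also closes a gap in the original argument. Two further short proofs give the rate of the two-step estimator and a corrected version of the matching minimax lower bound.

## 1 Introduction

A large precision matrix is hard to estimate from a small sample. Data from related studies can help when their precision matrices agree with the target in most entries. Zhao, Ma and Kolar (2024), henceforth ZMK, model this by writing each matrix as a shared component with $s$ nonzero entries plus an individual component with $h$ nonzero entries. Their Theorem 1 states that a joint fit to $K+1$ studies, with $N$ observations in total and dimension $d$, has weighted squared error of order $(s+(K+1)h)\log d/N$. Their guarantees for Trans-Glasso rest on this theorem.

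The difficulty is that the loss depends only on the sum of the two components, while the penalty treats them separately. Large errors in the components can therefore cancel in the loss. ZMK use the theory of decomposable regularizers. This calls for a pair of model subspaces, a dual norm, a compatibility bound, and a Taylor expansion of the log-determinant.

We work one entry at a time and need none of these. First-order optimality bounds the error by a sum of $d^2$ scalar terms, and each term is controlled by the triangle and Cauchy–Schwarz inequalities. The whole proof is in Appendix B, and its only outside input is Bernstein's inequality. It also accounts for the cancellation, which one step of the original proof overlooks (Appendix C).

### 1.1 Related Work

**Precision matrix estimation.** Frobenius bounds for the graphical lasso go back to Rothman et al. (2008). The framework followed by ZMK is that of Negahban et al. (2012). Starting from first-order optimality, in place of a comparison of objective values, is a standard device; see van de Geer (2016).

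**Transfer and multi-task learning.** The penalty is that of the data shared lasso (Gross and Tibshirani, 2016; Ollier and Viallon, 2017). Ollier and Viallon observe that the fitted shared coefficient is a shrunken weighted median, and we use the same scalar minimization. Asiaee et al. (2018) handle cancellation between components through an incoherence assumption, which we do not need. Xu and Bastani (2021) single out the coordinates at which many tasks deviate and count them by pigeonhole. Our proof uses a weighted form of their idea. Fused penalties for regression are analyzed by He et al. (2024), Lim and Kolar (2026), and Li and Li (2026).

The closest work is ZMK, to whom the model, the estimators and the rates are due. We know of no other proof of their theorem.

**Differential network estimation.** The second step of Trans-Glasso uses the D-Trace estimator of Yuan et al. (2017). Our treatment of that step is the usual cone argument, as in Zhao, Wang and Kolar (2022), and is not new.

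### 1.2 Organization and Notation

Sections 2 and 3 recall the model and the method. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

For a matrix $A$, we write $|A|_0$ for its number of nonzero entries and $|A|_1,|A|_\infty$ for its entrywise norms. Its operator and Frobenius norms are $\|A\|_2$ and $\|A\|_{\mathrm F}$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Unless restricted, $k$ ranges over $0,\dots,K$. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors.

## 2 Problem Setup

Study $0$ is the target, and studies $1,\dots,K$ are the sources. Study $k$ provides $n_k$ draws $\mathbf x^{(k)}_i\in\mathbb R^d$ from a centered distribution with covariance $\Sigma^{(k)}$ and precision matrix $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$. All draws are independent. Each standardized coordinate $X$ is sub-Gaussian with parameter $\sigma$, meaning that $\mathbb E\exp(tX)\le\exp(\sigma^2t^2/2)$ for all real $t$. Put

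$$
N=\sum_k n_k,\qquad \alpha_k=\frac{n_k}{N},\qquad M_\Sigma=\max_k|\Sigma^{(k)}|_\infty,\qquad M_\Omega=\max_k\|\Omega^{(k)}\|_2 .
$$

**Assumption 1.** For every $k$ we have $\Omega^{(k)}=\Omega^\star+\Gamma^{(k)\star}$, where the two summands have disjoint supports, $|\Omega^\star|_0\le s$, $|\Gamma^{(k)\star}|_0\le h$, and $|\Gamma^{(k)\star}|_1\le M_\Gamma$.

The supports of different $\Gamma^{(k)\star}$ may overlap arbitrarily. The bound $M_\Gamma$ plays no role in Theorem 1.

## 3 Trans-Glasso Algorithm

### 3.1 Initialization via Multi-Task Learning

Let $\widehat\Sigma^{(k)}=n_k^{-1}\sum_i\mathbf x^{(k)}_i\mathbf x^{(k)\top}_i$. For a tuple of symmetric matrices $\Theta=(\Omega,\{\Gamma^{(k)}\})$, define

$$
\mathcal L(\Theta)=\sum_k\alpha_k\Big\{\langle\Omega+\Gamma^{(k)},\widehat\Sigma^{(k)}\rangle-\log\det(\Omega+\Gamma^{(k)})\Big\},
\qquad
\Phi(\Theta)=|\Omega|_1+\sum_k\sqrt{\alpha_k}\,|\Gamma^{(k)}|_1 .
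$$

Trans-MT-Glasso returns any minimizer $\widehat\Theta=(\widehat\Omega,\{\widehat\Gamma^{(k)}\})$ of $\mathcal L+\lambda\Phi$ over the convex set

$$
\mathcal C=\{\Theta:\ 0\prec\Omega+\Gamma^{(k)}\preceq M_{\mathrm{op}}I_d\ \text{ for all }k\}.
$$

The initial estimates are $\check\Omega^{(k)}=\widehat\Omega+\widehat\Gamma^{(k)}$.

### 3.2 Refinement via Differential Network Estimation

Let $\widehat\Psi^{(k)}$ estimate $\Psi^{(k)}=\Omega^{(k)}-\Omega^{(0)}$, with $\widehat\Psi^{(0)}=0$. The final estimate is

$$
\widehat\Omega^{(0)}=\sum_k\alpha_k\big(\check\Omega^{(k)}-\widehat\Psi^{(k)}\big).
$$

The D-Trace choice of $\widehat\Psi^{(k)}$ minimizes

$$
\tfrac12\langle\Psi,\widehat A_k\Psi\rangle-\langle\Psi,\widehat\Sigma^{(0)}-\widehat\Sigma^{(k)}\rangle+\lambda^{(k)}_\Psi|\Psi|_1,
\qquad
\widehat A_k\Psi=\tfrac12\big(\widehat\Sigma^{(0)}\Psi\widehat\Sigma^{(k)}+\widehat\Sigma^{(k)}\Psi\widehat\Sigma^{(0)}\big).
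$$

## 4 Theoretical Analysis

Fix $\delta\in(0,1]$ and write $\ell=\log(2(K+2)d^2/\delta)$.

### 4.1 Analysis of Trans-MT-Glasso

We begin with the main theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and that*

$$
\min_k n_k\ge2\ell,\qquad M_{\mathrm{op}}\ge M_\Omega,\qquad \lambda\ge80\,\sigma^2M_\Sigma\sqrt{\frac{\ell}{2N}} .
$$

*Let $\kappa=(2M_\Omega+M_{\mathrm{op}})^{-2}$. With probability at least $1-\delta$,*

$$
\sum_k\alpha_k\|\check\Omega^{(k)}-\Omega^{(k)}\|_{\mathrm F}^2
\ \le\ 16M_\Omega^2M_{\mathrm{op}}^2\big(s+(K+1)h\big)\lambda^2
\ \le\ \frac{\big(s+(K+1)h\big)\lambda^2}{4\kappa^2}.
$$

The proof is in Appendix B.

Theorem 1 of ZMK has $18$ in place of $1/4$, and $160$ in place of $80\sigma^2$. Their $160$ is the value at $\sigma=1$ of the constant $32(1+4\sigma^2)$ that their concentration lemma requires. Our condition on $\lambda$ is thus weaker for every $\sigma$, and the printed value $160$ is covered whenever $\sigma^2\le2$. Some dependence on $\sigma$ is unavoidable, as Appendix C shows.

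### 4.2 Analysis of Trans-Glasso

The rate of the two-step estimator follows quickly. Constants in this subsection may depend on $\sigma,M_\Sigma,M_\Omega$ and $M_{\mathrm{op}}$. Let $\bar n=N/(K+1)$ and $\varepsilon_k=(\ell/\min\{n_0,n_k\})^{1/2}$.

**Corollary 1.** *Assume the conditions of Theorem 1, with $\lambda\asymp\sqrt{\ell/N}$. With probability at least $1-\delta$,*

$$
\|\widehat\Omega^{(0)}-\Omega^{(0)}\|_{\mathrm F}\lesssim\sqrt{\Big(\frac sN+\frac h{\bar n}\Big)\ell}+\sum_k\alpha_k\|\widehat\Psi^{(k)}-\Psi^{(k)}\|_{\mathrm F}.
$$

*Suppose further that $\min_kn_k\ge Ch^2\ell$ and that D-Trace is used with $\lambda_\Psi^{(k)}=C(1+M_\Gamma)\varepsilon_k$, for a large enough constant $C$. Then, on the same event,*

$$
\|\widehat\Omega^{(0)}-\Omega^{(0)}\|_{\mathrm F}^2\lesssim\Big\{\frac sN+(1+M_\Gamma)^2\Big(\frac h{\bar n}+\frac h{n_0}\Big)\Big\}\ell .
$$

The proof is in Appendix D. For $\bar n\ge n_0$ and bounded $M_\Gamma$, the rate is $(s/N+h/n_0)\ell$.

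### 4.3 Minimax Lower Bounds and Optimality

For completeness we add the matching lower bound, which is independent of Theorem 1. Here we treat $M_\Gamma>0$ and $M_\Omega,M_\Sigma>1$ as fixed upper bounds. Let $\mathcal G(s,h)$ be the set of families $\{\Omega^{(k)}\}$ that obey these bounds and Assumption 1.

**Theorem 2.** *Fix $c\in(0,1)$, and let the data be Gaussian. Suppose that $d$ is large enough and that*

$$
(1+c)d\le s\le d^{2-c},\qquad s\log d\le dN,\qquad 4h\le d,\qquad h\sqrt{(\log d)/n_0}\le4M_\Gamma .
$$

*Then*

$$
\inf_{\widetilde\Omega}\sup_{\mathcal G(s,h)}\mathbb E\|\widetilde\Omega-\Omega^{(0)}\|_{\mathrm F}^2\gtrsim\frac{s\log d}{N}+\frac{\lfloor h/2\rfloor\log d}{n_0}.
$$

The proof is in Appendix E. The asymptotic hypotheses of Theorem 2 of ZMK imply ours, except that they ask only for $s\ge d$. Some margin is needed, because the bound fails at $s=d$ (Appendix C). We do not treat the range $d<s=d+o(d)$. Under their hypotheses the first term diverges and the second is bounded, so the rounding of $h/2$ is immaterial.

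## 5 Conclusion

The error bound for Trans-MT-Glasso reduces to an inequality about one entry observed in $K+1$ studies. A shared entry costs a constant. Any other entry costs an amount governed by the studies that deviate there, and these costs add up to $O((K+1)h)$. The log-determinant enters only through strong monotonicity of its gradient, so the argument may also be useful for other losses.

# Appendix

## A Preliminary Lemma

**Lemma 1** (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10). *Let $Y_1,\dots,Y_n$ be independent, with $\mathbb E|Y_i|^\nu\le\frac{\nu!}{2}Vb^{\nu-2}$ for all integers $\nu\ge2$. For $t>0$, with probability at least $1-2\exp(-t)$,*

$$
\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\sqrt{2nVt}+bt .
$$

## B Proof of Theorem 1

### B.1 Additional Notation

Put

$$
p_k=\sqrt{\alpha_k},\qquad \Delta^{(k)}=\check\Omega^{(k)}-\Omega^{(k)},\qquad W^{(k)}=(\Sigma^{(k)}-\widehat\Sigma^{(k)})/\lambda .
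$$

Let $m$ index a largest study, and let $J=\{0,\dots,K\}\setminus\{m\}$. Then $p_k\le1/\sqrt2<3/4$ for $k\in J$.

Fix a position $(i,j)$, which we suppress from the notation. Let $\omega,\gamma_k,\hat\omega,\hat\gamma_k,w_k$ be the entries of $\Omega^\star,\Gamma^{(k)\star},\widehat\Omega,\widehat\Gamma^{(k)},W^{(k)}$ at that position. The errors there are

$$
a=\hat\omega-\omega,\qquad b_k=\hat\gamma_k-\gamma_k,\qquad e_k=a+b_k,\qquad r=\Big(\sum_k\alpha_ke_k^2\Big)^{1/2}.
$$

The deviating studies and their share of the penalty weight are

$$
T=\{k:\gamma_k\ne0\},\qquad \theta=\frac{\sum_{k\in T}p_k}{\sum_kp_k}.
$$

Finally, define a noise term and a penalty term by

$$
Z=\sum_k\alpha_kw_ke_k,\qquad
P=\min_{x\in\mathbb R}\Big\{|x|+\sum_kp_k|\omega+\gamma_k-x|\Big\}-|\hat\omega|-\sum_kp_k|\hat\gamma_k| .
$$

The minimum runs over all ways of splitting the true entries into a shared part and individual parts.

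### B.2 Useful Lemmas

The first lemma controls the noise in each study, and in the pool of all studies other than the largest.

**Lemma 2.** *With probability at least $1-\delta$, each of the $K+2$ sets $I=\{0\},\dots,\{K\},J$ satisfies*

$$
\Big|\sum_{k\in I}\alpha_kW^{(k)}\Big|_\infty\le\frac18\Big(\sum_{k\in I}\alpha_k\Big)^{1/2}. \tag{1}
$$

The second lemma is deterministic.

**Lemma 3.** *If (1) holds, then at every position*

$$
Z+P\le\rho\,r,\qquad\text{where}\quad \rho=\sqrt{8\big(\mathbf 1\{\omega\neq0\}+|T|+(K+1)\theta\big)} .
$$

### B.3 Remaining Proof

Assume (1), and let $H=\sum_k\alpha_k\|\Delta^{(k)}\|_{\mathrm F}^2=\sum_{i,j}r_{ij}^2$.

Let $\Omega^\circ$ be a symmetric matrix whose entries attain the minima in the terms $P_{ij}$, and put $\Theta^\circ=(\Omega^\circ,\{\Omega^{(k)}-\Omega^\circ\})$. This point lies in $\mathcal C$ because $M_{\mathrm{op}}\ge M_\Omega$. The objective has nonnegative derivative at $\widehat\Theta$ in the direction of $\Theta^\circ$, so convexity of $\Phi$ gives

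$$
\sum_k\alpha_k\big\langle\widehat\Sigma^{(k)}-(\check\Omega^{(k)})^{-1},\Delta^{(k)}\big\rangle\le\lambda\{\Phi(\Theta^\circ)-\Phi(\widehat\Theta)\}=\lambda\sum_{i,j}P_{ij}. \tag{2}
$$

Since $\Sigma^{(k)}-(\check\Omega^{(k)})^{-1}=\Sigma^{(k)}\Delta^{(k)}(\check\Omega^{(k)})^{-1}$, we also have

$$
\big\langle\Sigma^{(k)}-(\check\Omega^{(k)})^{-1},\Delta^{(k)}\big\rangle
=\big\|(\Omega^{(k)})^{-1/2}\Delta^{(k)}(\check\Omega^{(k)})^{-1/2}\big\|_{\mathrm F}^2
\ge\frac{\|\Delta^{(k)}\|_{\mathrm F}^2}{M_\Omega M_{\mathrm{op}}}. \tag{3}
$$

Substitute $\widehat\Sigma^{(k)}=\Sigma^{(k)}-\lambda W^{(k)}$ into (2). By (3), Lemma 3 and Cauchy–Schwarz,

$$
\frac{H}{M_\Omega M_{\mathrm{op}}}\le\lambda\sum_{i,j}(Z_{ij}+P_{ij})\le\lambda\Big(\sum_{i,j}\rho_{ij}^2\Big)^{1/2}\sqrt H .
$$

Each $k$ lies in at most $h$ of the sets $T_{ij}$. Hence $\sum_{i,j}|T_{ij}|\le(K+1)h$ and $\sum_{i,j}\theta_{ij}\le h$, so that $\sum_{i,j}\rho_{ij}^2\le16(s+(K+1)h)$. This proves the first inequality of the theorem. The second follows from $(2M_\Omega+M_{\mathrm{op}})^2\ge8M_\Omega M_{\mathrm{op}}$. ∎

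### B.4 Proof of Useful Lemmas

#### B.4.1 Proof of Lemma 2

Put $v=\sigma^2M_\Sigma$. Each coordinate $X$ of an observation satisfies $\mathbb P(|X|>t)\le2\exp(-t^2/(2v))$, and integrating gives $\mathbb EX^{2\nu}\le2\,\nu!\,(2v)^\nu$. By Cauchy–Schwarz, a product of two coordinates satisfies the hypothesis of Lemma 1 with $V=16v^2$ and $b=2v$.

Fix a position and a nonempty set $I$. The studies in $I$ have $n=\sum_{k\in I}n_k\ge2\ell$ observations. With probability at least $1-2\exp(-\ell)$,

$$
N\lambda\Big|\sum_{k\in I}\alpha_kw_k\Big|\le v\sqrt{32n\ell}+2v\ell\le10v\sqrt{n\ell/2}\le\frac{N\lambda}{8}\sqrt{\frac nN}.
$$

A union bound over the $(K+2)d^2$ choices finishes the proof. ∎

#### B.4.2 Proof of Lemma 3

Write $B_I=\sum_{k\in I}p_k|b_k|$, and let $B$ be this sum over all $k$. By (1), $|\alpha_kw_k|\le p_k/8$ for every $k$.

*Case 1: $\omega\ne0$.* Every $\gamma_k$ vanishes, because the supports are disjoint. Let $q=(\sum_{k\in J}\alpha_k)^{1/2}$. The number $q|a|$ is the Euclidean norm of $(p_ke_k-p_kb_k)_{k\in J}$, so $q|a|\le r+B_J$. By (1),

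$$
Z=\alpha_mw_me_m+a\sum_{k\in J}\alpha_kw_k+\sum_{k\in J}\alpha_kw_kb_k\le\frac{r+q|a|+B_J}{8}\le\frac{r+B_J}{4}.
$$

Next, $a=\sum_k\alpha_k(e_k-b_k)$ gives $|a|\le r+p_m|b_m|+\frac34B_J$. Taking $x=\omega$, we get

$$
P\le|a|-B\le r-\tfrac14B_J .
$$

Thus $Z+P\le\frac54r\le\rho r$.

*Case 2: $\omega=0$ and $\theta\ge1/4$.* Take $x=\hat\omega$. Then $\omega+\gamma_k-x=\hat\gamma_k-e_k$, so $P\le\sum_kp_k|e_k|$. Since $\rho^2\ge2(K+1)$,

$$
Z+P\le\tfrac98\sum_kp_k|e_k|\le\tfrac98\sqrt{K+1}\,r\le\rho r .
$$

*Case 3: $\omega=0$ and $\theta<1/4$.* Taking $x=0$ gives $P\le-|a|+B_T-(B-B_T)$. Adding (1) for $\{m\}$ and for $J$ gives $|\sum_k\alpha_kw_k|\le1/4$, so $Z\le|a|/4+B/8$. Therefore

$$
Z+P\le2B_T-\tfrac78B\le2(B_T-\theta B).
$$

Use $|b_k|\le|a|+|e_k|$ in $B_T$, and $|b_k|\ge|a|-|e_k|$ in $B$. The terms in $|a|$ cancel by the definition of $\theta$, which leaves

$$
Z+P\le2\sum_{k\in T}p_k|e_k|+2\theta\sum_kp_k|e_k|\le2\big(\sqrt{|T|}+\theta\sqrt{K+1}\big)r\le\rho r .
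$$

This proves Lemma 3 and completes the proof of Theorem 1. ∎

## C Comparison with the Original Analysis

No proof in this paper depends on this section.

**The orthogonality step.** In their subsection "Remaining proof", ZMK use the identity $H(\Delta)=H([\Delta]_{\mathbb M})+H([\Delta]_{\mathbb M^\perp})$. Here $H(\Omega,\{\Gamma^{(k)}\})=\sum_k\alpha_k\|\Omega+\Gamma^{(k)}\|_{\mathrm F}^2$, and $[\cdot]_{\mathbb M}$ restricts each component to its true support. The identity fails for $\Delta=(E,\{-E\})$ with $E\ne0$ supported within the support of $\Omega^\star$. Its left side is $0$, and its right side is $2\|E\|_{\mathrm F}^2$.

**Why the largest study is left out.** ZMK argue deterministically on the event that $|\sum_k\alpha_kW^{(k)}|_\infty\le1/2$ and $p_k|W^{(k)}|_\infty\le1/2$ for all $k$. This event does not imply the bound.

To see this, take $d=s=1$, $h=0$, $\Omega^{(k)}=M_{\mathrm{op}}=1$, $K\ge3$ and $\lambda=1/K$, with $N$ large. Let $\widehat\Sigma^{(0)}=1$, and for $k\ge1$ let $\alpha_k=K^{-2}$ and $\widehat\Sigma^{(k)}=3/2$. Then the event holds. The subgradient conditions are satisfied by

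$$
\frac1{\check\Omega^{(0)}}=1+\frac{\lambda}{p_0},\qquad \frac1{\widehat\Omega}=\frac32+\frac{\lambda}{1+p_0},\qquad \widehat\Gamma^{(k)}=0\quad(k\ge1).
$$

The weighted error is at least $1/(9K)$. For large $K$ this exceeds $18\lambda^2/\kappa^2=1458/K^2$. Condition (1) for $I=J$ excludes such aligned noise in the small studies.

**Dependence on $\sigma$.** Take $d=s=1$, $h=0$, $M_{\mathrm{op}}=2$ and $\lambda\le1/2$. Let each observation equal $\pm\sigma$ with probability $1/(2\sigma^2)$ each, and $0$ otherwise, so that $\Omega^{(k)}=1$. For fixed $N$ and $\sigma\to\infty$, all observations vanish with probability tending to one. In that case $\check\Omega^{(k)}=2$ for every $k$, and the error is $1$ however large $N$ is. Hence the threshold for $\lambda$ cannot be free of $\sigma$.

**The lower bound at $s=d$.** Here $\Omega^{(0)}$ has at most $h$ nonzero off-diagonal entries, so $\Omega^{(0)}_{jj}=1/\Sigma^{(0)}_{jj}$ for all but $h$ indices. Clip each $\widehat\Sigma^{(0)}_{jj}$ to $[1/M_\Omega,M_\Sigma]$ and invert it. The resulting diagonal estimator has risk $O(d/n_0+h)$. For $h=2$, $n_0\asymp N$ and $d=N^2$, this is $o(s\log d/N)$.

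## D Proof of Corollary 1

We work on the event (1). The first claim follows from Theorem 1, Jensen's inequality, and

$$
\widehat\Omega^{(0)}-\Omega^{(0)}=\sum_k\alpha_k\Delta^{(k)}-\sum_k\alpha_k(\widehat\Psi^{(k)}-\Psi^{(k)}).
$$

For the second claim, fix $k\ge1$ and let $A_k$ be the population version of $\widehat A_k$. Viewed as $d^2\times d^2$ matrices, $\widehat A_k\succeq0$ and $A_k\succeq M_\Omega^{-2}I$. Also $A_k\Psi^{(k)}=\Sigma^{(0)}-\Sigma^{(k)}$.

By (1), both sample covariances have entrywise error $O(\varepsilon_k)$, so $|\widehat A_k-A_k|_\infty\le C_1\varepsilon_k$ for a constant $C_1$. Since $|\Psi^{(k)}|_1\le2M_\Gamma$, the gradient of the D-Trace loss at $\Psi^{(k)}$ has entries of size at most $\lambda_\Psi^{(k)}/2$ when $C$ is large.

Let $U=\widehat\Psi^{(k)}-\Psi^{(k)}$, and let $S$ be the support of $\Psi^{(k)}$, so that $|S|\le2h$. First-order optimality gives

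$$
0\le\langle U,\widehat A_kU\rangle\le\tfrac12\lambda^{(k)}_\Psi\big(3|U_S|_1-|U_{S^c}|_1\big).
$$

Hence $|U|_1^2\le32h\|U\|_{\mathrm F}^2$, and

$$
\big(M_\Omega^{-2}-32C_1h\varepsilon_k\big)\|U\|_{\mathrm F}^2\le\tfrac32\lambda_\Psi^{(k)}\sqrt{2h}\,\|U\|_{\mathrm F}.
$$

As $h\varepsilon_k\le C^{-1/2}$, we obtain $\|U\|_{\mathrm F}\lesssim(1+M_\Gamma)\sqrt h\,\varepsilon_k$. It remains to note that $(\sum_k\alpha_k\varepsilon_k)^2\le\sum_k\alpha_k\varepsilon_k^2\le\ell/n_0+\ell/\bar n$. ∎

## E Proof of Theorem 2

We use two known results, neither of which is needed for Theorem 1.

- *Fano's inequality.* If $M$ distributions each have Kullback–Leibler divergence at most $D$ from a common distribution, then every test among them has average error at least $1-(D+\log2)/\log M$.
- *Signings* (Marcus, Spielman and Srivastava, 2015). The edges of a bipartite graph of maximum degree at most $R$ can be signed so that the signed adjacency matrix has operator norm at most $2\sqrt R$.

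**A packing.** Let $1\le t\le d^{2-c}$ be an integer, and put $u=\lfloor d/2\rfloor$ and $R=\lceil4t/u\rceil$. Build a bipartite graph on $u+u$ vertices with $t$ edges and degrees at most $R$, one edge at a time. At each step at most $u/4$ vertices on each side have degree $R$, so at least $9u^2/16-t\ge u^2/2$ edges are available. There are therefore at least $(u^2/(2t))^t$ such graphs.

Each of them shares more than $t/2$ edges with at most $2^t(2\mathrm eu^2/t)^{t/2}$ of them. Greedy selection gives $M\ge(u^2/(32\mathrm et))^{t/2}$ graphs that pairwise share at most $t/2$ edges. For large $d$, we have $\log M\ge\frac c3t\log d$. Signing these graphs, and adding an isolated vertex if $d$ is odd, yields symmetric $d\times d$ matrices with zero diagonal such that

$$
|E|_0=2t,\qquad\|E\|_2\le2\sqrt R,\qquad\|E-E'\|_{\mathrm F}^2\ge2t\quad(E\ne E').
$$

**Testing.** Suppose we observe $n$ Gaussian vectors with precision matrix $I_d+\epsilon E$, where $\epsilon^2=c_0(\log d)/n$. If its eigenvalues $\mu_j$ are at least $1/2$, then the divergence of the sample from a standard Gaussian sample is

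$$
\frac n2\sum_j\big(\mu_j^{-1}-1+\log\mu_j\big)\le n\sum_j(\mu_j-1)^2=2c_0t\log d .
$$

For $c_0\le c/24$ and large $d$, every test has average error at least $1/2$. Rounding an estimator to the nearest candidate shows that its worst-case risk is at least $t\epsilon^2/4$.

**The two terms.** First take $n=N$, $t=\lfloor(s-d)/2\rfloor\asymp s$, $\Omega^\star=I_d+\epsilon E$ and all $\Gamma^{(k)\star}=0$. Here $R\epsilon^2\lesssim c_0\,s\log d/(dN)\le c_0$.

Next, if $h\ge2$, take $n=n_0$, $t=\lfloor h/2\rfloor$, $\Omega^\star=I_d$, $\Gamma^{(0)\star}=\epsilon E$, and $\Gamma^{(k)\star}=0$ for $k\ge1$. The source distributions do not depend on $E$, so they add nothing to the divergence. Here $R\le2$ and $|\Gamma^{(0)\star}|_1\le h\epsilon\le4\sqrt{c_0}M_\Gamma$.

In both cases, a small enough constant $c_0$ keeps the eigenvalues in $[\max\{1/2,1/M_\Sigma\},M_\Omega]$ and the family inside $\mathcal G(s,h)$. Averaging the two lower bounds proves the theorem. ∎
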